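# On the Burer–Monteiro Factorization of Semidefinite Programs with Structured Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when local search on the factorization $X=YY^T$, with $Y\in\mathbb R^{n\times p}$, solves a semidefinite program with $m$ constraints. The standard guarantee says that $p\approx\sqrt{2m}$ removes all spurious second-order critical points for almost every cost matrix. It does not cover weight decay or the edge weights of a sparse graph, because such costs form a null set. We prove that, for *every* cost and *every* choice of constraint matrices, the same rank suffices for almost every right-hand side. So does any rank larger than the treewidth of the sparsity pattern, whatever the number of constraints. Both thresholds are sharp. We deduce global convergence for weight-decayed matrix factorization with no added perturbation, and for the Max-Cut relaxation on any graph with generic edge weights.

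## I. Introduction

Semidefinite programs (SDPs) and their low-rank factorizations appear throughout machine learning. Examples are collaborative filtering [1], graph partitioning [2], networks with quadratic activations [3], and low-rank adaptation (LoRA) of pretrained models [4]. The Burer–Monteiro method [5] replaces the $n\times n$ variable by $YY^T$, where $Y$ has $p$ columns. The new problem is smaller but nonconvex, and one would like to know how large $p$ must be for its local minima to solve the SDP.

A solvable SDP with $m$ equality constraints has a solution whose rank $r$ satisfies $r(r+1)/2\le m$ [6], [7]. Boumal, Voroninski and Bandeira [8] proved, under a constraint qualification, that if $p(p+1)/2>m$, then for almost every cost matrix all second-order critical points are optimal. Waldspurger and Waters [9] weakened the condition to $p(p+3)/2>m$ and showed that it is essentially necessary. Quantitative versions, in which the cost is randomly perturbed, were obtained in [10], [11]. Some genericity is needed. The Max-Cut SDP can have spurious local minima at rank $n/2$ [12], while $p>n/2$ works for every cost [8].

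In a learning problem, however, the cost is rarely generic. Weight decay corresponds to a multiple of the identity, and the cost of a graph problem vanishes off the edges. For this reason, the guarantees at rank $O(\sqrt m)$ in [3], [4] concern an objective to which a dense random term has been added. Cifuentes [13] allows a fixed cost but requires generic constraint matrices, which excludes matrix completion and Max-Cut.

Sparsity raises a second question. If the data matrices are supported on a graph of treewidth $\tau$, then a solvable SDP has a solution of rank at most $\tau+1$ [14]. The existence of a low-rank solution does not by itself help local search [9], and to our knowledge no landscape guarantee in terms of treewidth was known. Existing guarantees at very small rank rely on statistical conditions such as restricted isometry [15], or on the algebra of particular sums of squares [16], [17].

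We answer both questions. Let $\rho_m<\sqrt{2m}$ be the largest integer $s\ge0$ with $s(s+3)/2\le m$. For arbitrary cost and constraint matrices, we show that the right-hand sides which admit a spurious second-order critical point form a set of codimension at least
$$p-\min\{\tau,\rho_m\}.$$
The same holds when the constraints are replaced by a convex loss. In regression the right-hand side is the label vector, so any label noise with a density supplies the required genericity. For Max-Cut on a given graph with generic edge weights, the sufficient rank drops from about $n/2$ to $\min\{\tau,\rho_n\}+1$. In general our hypothesis is incomparable with that of [8], [9], where the right-hand side is fixed. For Max-Cut, their generic guarantee is the special case of the complete graph.

The usual proof shows that critical points are rank deficient, which is false for structured costs. We instead follow a critical point as the right-hand side moves, and count the negative directions of the Hessian which this motion can account for. Smooth branches of critical points are a familiar tool in semialgebraic optimization [18]. Inertia counts for several copies of one quadratic form appear in work on Pythagoras numbers [19]. Our elimination lemma is close to the diagonalization procedure of [20].

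Sec. II states the problem and explains why the usual argument fails. Sec. III relates the Hessian to the sensitivity of a critical point. Sec. IV bounds this sensitivity and proves the main theorem. Sec. V treats learning problems, Sec. VI shows that the thresholds are sharp, and Sec. VII concludes.

*Notation.* We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $\langle\cdot,\cdot\rangle$ for the trace inner product. A quadratic form and its symmetric bilinear form are denoted by the same letter. The index $n_-(q)$ of a quadratic form is the largest dimension of a subspace on which it is negative definite. The index is additive over $q$-orthogonal direct sums and does not increase under composition with a linear map. Restriction to a subspace of codimension $c$ lowers it by at most $c$. In particular, if $q\ge0$ on a subspace of codimension $c$, then $n_-(q)\le c$.

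## II. The factorized program

Fix $C,A_1,\dots,A_m\in\mathbb S^n$, a matrix $B\in\mathbb R^{m\times k}$, and a function $f:\mathbb R^k\to\mathbb R$. Put $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A^*(\lambda)=\sum_i\lambda_iA_i$. For $b\in\mathbb R^m$, consider
$$\min_{X\succeq0,\;z\in\mathbb R^k}\ \langle C,X\rangle+f(z)\quad\text{s.t.}\quad\mathcal A(X)+Bz=b\tag{1}$$
and its factorization
$$\min_{Y\in\mathbb R^{n\times p},\;z\in\mathbb R^k}\ \langle C,YY^T\rangle+f(z)\quad\text{s.t.}\quad\mathcal A(YY^T)+Bz=b.\tag{2}$$
For $k=0$, Problem (1) is an SDP in standard form. For $B=-I$, it is the minimization of $\langle C,X\rangle+f(\mathcal A(X)-b)$ over $X\succeq0$.

**Tameness assumption:** The function $f$ is convex, twice continuously differentiable, and definable in an o-minimal expansion of the real field.

This assumption holds throughout the paper and is vacuous for $k=0$. Semialgebraic functions are definable, and so are functions built from them with $\exp$ and $\log$ [22]. Hence the squared, logistic and cross-entropy losses are covered. We use three standard facts [21].

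1. A set described by a first-order formula in definable sets and functions is definable. In particular, derivatives of definable functions are definable.
2. From a definable family of nonempty sets one can choose elements by a definable map.
3. The domain of a definable map splits into finitely many $C^1$ submanifolds, on each of which the map is $C^1$. The dimension of the domain is the largest dimension of these pieces.

The *sparsity graph* $G$ has vertex set $\{1,\dots,n\}$. Distinct vertices $i,j$ are adjacent if at least one of $C,A_1,\dots,A_m$ has a nonzero $(i,j)$ entry. Its *treewidth* $\tau$ is the least integer such that $G$ is contained in a chordal graph $\widehat G$ on the same vertices whose cliques have at most $\tau+1$ vertices. We fix such a $\widehat G$.

**Definition 1.** Let $S=S(\lambda)=C-\mathcal A^*(\lambda)$. A triple $(Y,z,\lambda)$ is *critical* for $b$ if
$$SY=0,\qquad\nabla f(z)=B^T\lambda,\qquad\mathcal A(YY^T)+Bz=b.\tag{3}$$
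The Hessian of the Lagrangian and the differential of the constraints are
$$H(\Delta,\zeta)=2\langle\Delta,S\Delta\rangle+\zeta^T\nabla^2f(z)\zeta,\qquad D(\Delta,\zeta)=\mathcal A(Y\Delta^T+\Delta Y^T)+B\zeta.$$
The triple is *second-order critical* if, in addition, $H\ge0$ on $\ker D$.

A local minimizer of (2) at which $D$ is onto is second-order critical for a suitable $\lambda$. If $B$ is onto, then so is $D$. In general, Sard's theorem shows that for almost every $b$ the map $D$ is onto at all feasible points.

**Lemma 1.** *If $(Y,z,\lambda)$ is critical and $S\succeq0$, then $(YY^T,z)$ solves (1).*

*Proof.* For any feasible $(X',z')$,
$$\langle C,X'\rangle+f(z')=\langle S,X'\rangle+\big(f(z')-\lambda^TBz'\big)+\lambda^Tb.$$
The first term is nonnegative and vanishes at $YY^T$. The second is convex and has zero gradient at $z$. ∎

We must therefore control the definable set
$$\mathfrak B_p=\{b\in\mathbb R^m:\ \text{some second-order critical triple for } b\text{ has }S\not\succeq0\}.$$

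Let us first try the argument of [8]. If $Y$ has rank $p$ and $SY=0$, then $C$ belongs to
$$\{S\in\mathbb S^n:\operatorname{rank}S\le n-p\}+\operatorname{range}\mathcal A^*.$$
This set is null when $p(p+1)/2>m$. For a generic cost all critical $Y$ are thus rank deficient, and the second-order condition then gives $S\succeq0$. But the null set can contain all the costs of interest. Take the constraints $X_{ii}=b_i>0$ and a cost supported on $n/2$ disjoint edges. Any feasible $Y$ whose rows are parallel along each edge is critical. Thus critical points of full column rank exist for all weights, all $b$, and all $p\le n/2$.

*Remark 1.* The set $\mathfrak B_p$ can be nonempty for arbitrarily large $p$ even when $G$ is a tree. The following example is adapted from a construction in [10]. Index the rows of $Y$ by $0,\dots,p$, and minimize $-X_{00}$ subject to
$$X_{00}+X_{ii}=b_i,\qquad X_{0i}=b_i',\qquad i=1,\dots,p.$$
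Here $G$ is a star, so $\tau=1$. Let $b_i>0$ and $b'=0$, and take the rows $y_0=0$ and $y_i=\sqrt{b_i}\,e_i$. The constraints force $y_0=0$ at all nearby feasible points, and they force row $0$ of $\Delta$ to vanish on $\ker D$. Hence $Y$ is a local minimizer, and it is second-order critical with $\lambda=0$. Its value is $0$, while the optimal value is $-\min_ib_i$. Thus $\mathfrak B_p$ has codimension at most $p$.

## III. Sensitivity formulation

We now let $b$ vary.

**Definition 2.** A *critical family* consists of a $C^1$ submanifold $\mathcal M\subset\mathbb R^m$ and a $C^1$ map $b\mapsto(Y,z,\lambda)$ on $\mathcal M$ which satisfies (3).

Fix $b\in\mathcal M$. For a tangent vector $\beta\in T_b\mathcal M$, a dot denotes the derivative along $\beta$. Differentiating (3) gives
$$S\dot Y=\mathcal A^*(\dot\lambda)Y,\qquad\nabla^2f(z)\dot z=B^T\dot\lambda,\qquad D(\dot Y,\dot z)=\beta.\tag{4}$$
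We define the *response form* on $T_b\mathcal M$ by
$$q(\beta)=2\langle\dot Y,S\dot Y\rangle.\tag{5}$$

**Lemma 2.** *For all $\beta\in T_b\mathcal M$ and all $(\Delta,\zeta)$,*
$$H\big((\dot Y,\dot z),(\Delta,\zeta)\big)=\dot\lambda^TD(\Delta,\zeta).\tag{6}$$
*Moreover,*
$$q(\beta)=\dot\lambda^T(\beta-B\dot z).\tag{7}$$

*Proof.* By (4),
$$2\langle S\dot Y,\Delta\rangle=2\langle\mathcal A^*(\dot\lambda)Y,\Delta\rangle=\dot\lambda^T\mathcal A(Y\Delta^T+\Delta Y^T),$$
and $\dot z^T\nabla^2f(z)\zeta=\dot\lambda^TB\zeta$. Adding the two identities gives (6). Taking $\Delta=\dot Y$ in the first and using $D(\dot Y,\dot z)=\beta$ gives (7). ∎

Formula (7) does not contain $Y$. The response form is therefore the same for all critical families which share $z$ and $\lambda$, however many columns their factors have. The next proposition shows that, at a second-order critical point, its index must nevertheless grow with $p$.

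**Proposition 1.** *Let $\mathcal M$ have codimension $c$, and let $S$ have $\nu$ negative eigenvalues at $b$. Then*
$$n_-(H|_{\ker D})+n_-(q)\ \ge\ p\nu-c.\tag{8}$$

*Proof.* The form $H$ is the direct sum of $p$ copies of $2S$ and of $\nabla^2f(z)\succeq0$. Hence $n_-(H)=p\nu$.

Let $\mathcal E=\{(\dot Y,\dot z):\beta\in T_b\mathcal M\}$. By the last equation in (4), $D$ maps $\mathcal E$ isomorphically onto $T_b\mathcal M$. Consequently
$$D^{-1}(T_b\mathcal M)=\ker D\oplus\mathcal E,$$
and this subspace has codimension at most $c$. By (6), the two summands are $H$-orthogonal. It follows that
$$p\nu-c\le n_-(H|_{\ker D})+n_-(H|_{\mathcal E}).$$
Finally, $H(\dot Y,\dot z)\ge q(\beta)$ by the convexity of $f$, so $n_-(H|_{\mathcal E})\le n_-(q)$. ∎

*Remark 2.* Suppose that $k=0$ and $\mathcal M$ is open. The critical value $v(b)=\langle C,YY^T\rangle$ satisfies $\dot v=2\langle\mathcal A^*(\lambda)Y,\dot Y\rangle=\lambda^T\beta$, so $q$ is the Hessian of $v$. In this case the proof gives the identity
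$$n_-(H|_{\ker D})+n_-(\nabla^2v)=p\nu.$$
In words, a spurious second-order point can persist only if its value is a strictly concave function of $b$ in at least $p$ directions.

## IV. Index of the response form

We give two upper bounds on $n_-(q)$ which do not depend on $p$. The first uses the rank reduction of Barvinok and Pataki [6], [7]. A factor with no columns is allowed and represents $X=0$.

**Lemma 3.** *Let $(Y,z,\lambda)$ be critical for $b$. Among the matrices $Y_0$ for which $(Y_0,z,\lambda)$ is critical for $b$, choose one with the least number $r$ of columns. Then $W\mapsto\mathcal A(Y_0WY_0^T)$ is injective on $\mathbb S^r$.*

*Proof.* Suppose that $W\ne0$ lies in the kernel. After multiplying $W$ by a real number, we may assume that its largest eigenvalue is $1$. Then $I-W=LL^T$, where $L$ has fewer than $r$ columns. The triple $(Y_0L,z,\lambda)$ satisfies (3), which contradicts the choice of $r$. ∎

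**Proposition 2.** *Consider a critical family along which the matrix $Y_0\in\mathbb R^{n\times r}$ of Lemma 3 can be chosen as a $C^1$ function of $b$. Then*
$$n_-(q)\le\min\Big\{r\nu,\ m-\frac{r(r+1)}2\Big\}.$$

*Proof.* The triples $(Y_0,z,\lambda)$ also form a critical family. By (7), it has the same response form, so $q(\beta)=2\langle\dot Y_0,S\dot Y_0\rangle$. Thus $q$ is the composition of a linear map with the direct sum of $r$ copies of $2S$. This gives $n_-(q)\le r\nu$.

Next, (4) and $SY_0=0$ give
$$Y_0^T\mathcal A^*(\dot\lambda)Y_0=Y_0^TS\dot Y_0=0.$$
Hence $\dot\lambda$ is orthogonal to the image of the map in Lemma 3, which has dimension $r(r+1)/2$. The kernel of $\beta\mapsto\dot\lambda$ therefore has codimension at most $m-r(r+1)/2$ in $T_b\mathcal M$. By (7), $q$ vanishes on this kernel. ∎

The second bound uses sparsity. Call a vector $a\in\mathbb R^n$, or the equation $a^Ty=0$, *local* if the support of $a$ is a clique of $\widehat G$. Say that a symmetric matrix, or its quadratic form, *fits* a graph if its nonzero off-diagonal entries lie on edges. The next lemma shows that each negative eigenvalue of a sparse matrix can be removed by one local equation.

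**Lemma 4.** *Let $S$ fit $\widehat G$ and have $\nu$ negative eigenvalues. There are linearly independent local vectors $a_1,\dots,a_\nu$, all orthogonal to $\ker S$, such that*
$$a_1^Ty=\dots=a_\nu^Ty=0\quad\Longrightarrow\quad y^TSy\ge0.$$

*Proof.* We prove the following claim by induction on the number of vertices.

*Let a quadratic form $s$ fit a chordal graph, and let $W$ be a subspace defined by local equations. Then there is a subspace $W'\subset W$, also defined by local equations, such that $s\ge0$ on $W'$ and $\dim W'=\dim W-n_-(s|_W)$.*

The claim is trivial when there are no vertices. Otherwise, the graph has a vertex whose neighborhood $N$ is a clique, and deleting this vertex leaves a chordal graph. Let $t$ be the coordinate of that vertex, write $y=(t,x)$, and expand
$$s(t,x)=\sigma t^2+2t\,h(x)+s_0(x).$$
The linear form $h$ involves only coordinates in $N$. Since $N$ is a clique, every linear equation in these coordinates is local, and every quadratic form in them fits the smaller graph.

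*Case 1: some defining equation of $W$ involves $t$.* Every such equation involves only $t$ and coordinates in $N$. Solve one of them as $t=g(x)$, and substitute into $s$ and the other equations. This identifies $(s,W)$ with a form and a locally defined subspace on the smaller graph. Apply the induction hypothesis and restore the equation $t=g(x)$.

In the remaining cases $W=\mathbb R\times W_0$, where $W_0$ is defined by local equations.

*Case 2: $\sigma\ne0$.* We have
$$s=\sigma(t+h/\sigma)^2+s_1,\qquad s_1=s_0-h^2/\sigma.$$
Apply the induction hypothesis to $(s_1,W_0)$ to obtain $W_0'$. If $\sigma>0$, then $n_-(s|_W)=n_-(s_1|_{W_0})$, and we take $W'=\mathbb R\times W_0'$. If $\sigma<0$, the index is larger by one, and we also impose the local equation $\sigma t+h(x)=0$.

*Case 3: $\sigma=0$.* Put $W_1=W_0\cap\ker h$. Apply the induction hypothesis to $(s_0,W_1)$ to obtain $W_1'$, and take $W'=\mathbb R\times W_1'$. On this subspace $s=s_0\ge0$. If $W_1=W_0$, then $n_-(s|_W)=n_-(s_0|_{W_1})$ and $W'$ has the required dimension.

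Otherwise, choose $x_0\in W_0$ with $h(x_0)=1$, and write $x=ux_0+x_1$ with $x_1\in W_1$. Then
$$s=u\,\big[2t+u\,s_0(x_0)+2s_0(x_0,x_1)\big]+s_0(x_1).$$
The bracket can replace $t$ as a coordinate, so $n_-(s|_W)=1+n_-(s_0|_{W_1})$. Since $\dim W_1=\dim W_0-1$, the subspace $W'$ again has the required dimension. The claim is proved.

Now take $s(y)=y^TSy$ and $W=\mathbb R^n$. The subspace $W'$ has codimension $\nu$, so it is defined by $\nu$ independent local equations $a_j^Ty=0$. The form is also nonnegative on $W'+\ker S$, and therefore this sum has codimension at least $\nu$. Hence $\ker S\subset W'$. ∎

**Proposition 3.** *Consider a critical family along which $\nu$ is constant. Suppose that the vectors $a_j$ of Lemma 4 for $S(\lambda)$ can be chosen as $C^1$ functions of $b$, supported in fixed cliques $K_j$. Then $n_-(q)\le\tau\nu$.*

*Proof.* The columns of $Y$ lie in $\ker S$, so $a_j^TY=0$ throughout $\mathcal M$. Differentiation gives
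$$a_j^T\dot Y=-\dot a_j^TY.$$
The vector $\dot a_j$ is supported in $K_j$. Hence the right-hand side lies in the span of the rows of $Y$ indexed by $K_j$. There are at most $\tau+1$ such rows, and they satisfy the nontrivial relation $a_j^TY=0$. Their span thus has dimension at most $\tau$.

It follows that the linear map $\beta\mapsto(a_1^T\dot Y,\dots,a_\nu^T\dot Y)$ has rank at most $\tau\nu$. On its kernel, every column of $\dot Y$ satisfies the equations of Lemma 4, and so $q\ge0$ by (5). ∎

We can now prove the main result.

**Theorem 1.** *Let $C,A_1,\dots,A_m$ and $B$ be arbitrary, and let $\tau$ be the treewidth of the sparsity graph. If $\mathfrak B_p$ is nonempty, then*
$$m-\dim\mathfrak B_p\ \ge\ p-\min\{\tau,\rho_m\}.\tag{9}$$
*In particular, suppose that*
$$p>\tau\qquad\text{or}\qquad\frac{p(p+3)}2>m.\tag{10}$$
*Then for almost every $b\in\mathbb R^m$, every second-order critical point and every local minimizer of (2) yields a solution of (1).*

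*Proof.* For each $b\in\mathfrak B_p$, choose definably:

- a second-order critical triple $(Y,z,\lambda)$ for which $S$ has $\nu\ge1$ negative eigenvalues;
- a matrix $Y_0$ with $r$ columns, as in Lemma 3;
- vectors $a_1,\dots,a_\nu$ as in Lemma 4, and cliques $K_1,\dots,K_\nu$ containing their supports.

The data $(\nu,r,K_1,\dots,K_\nu)$ take finitely many values. Partition $\mathfrak B_p$ according to these values, and then into $C^1$ submanifolds on which the chosen maps are $C^1$. Let $\mathcal M$ be a piece of largest dimension, so that its codimension is $c=m-\dim\mathfrak B_p$.

Propositions 1–3 apply at any point of $\mathcal M$. Since $n_-(H|_{\ker D})=0$ there, they give
$$p\nu-c\ \le\ n_-(q)\ \le\ \min\Big\{\tau\nu,\ r\nu,\ m-\frac{r(r+1)}2\Big\}.$$
Put $s=p-c$. If $s\le0$, then (9) is immediate, so assume $s>0$. As $\nu\ge1$, we have $s\le s\nu\le p\nu-c$. Therefore
$$s\le\tau,\qquad s\le r,\qquad s\le m-\frac{r(r+1)}2.$$
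The last two inequalities imply
$$\frac{s(s+3)}2=\frac{s(s+1)}2+s\le\frac{r(r+1)}2+s\le m,$$
that is, $s\le\rho_m$. This proves (9).

Under (10), the set $\mathfrak B_p$ is empty or has dimension less than $m$, so it is null. Lemma 1 gives the assertion on second-order critical points. The assertion on local minimizers follows from the discussion after Definition 1. ∎

*Remark 3.* Inequality constraints are covered as well. A second-order critical point then has multipliers of the appropriate sign which vanish on inactive constraints, and $H\ge0$ on the kernel of the differential of the active ones. Such a point is second-order critical for the problem in which the active constraints are equalities and the others are omitted. Applying Theorem 1 to each of the finitely many active sets gives $S\succeq0$ for almost every $b$, under (10). Optimality follows by weak duality, as in Lemma 1.

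*Remark 4.* The cost may contain a dense term of low rank, such as the centering term used in community detection. Let $C=C_0+L\Sigma L^T$, where $L\in\mathbb R^{n\times\ell}$ and $\Sigma$ is diagonal with entries $\pm1$. Let $\tau_0$ be the treewidth of the sparsity graph of $C_0,A_1,\dots,A_m$. Define
$$\widehat S=\begin{bmatrix}S-L\Sigma L^T&L\\L^T&-\Sigma\end{bmatrix},\qquad J=\begin{bmatrix}I\\\Sigma L^T\end{bmatrix},\qquad\text{so that}\quad\widehat SJ=\begin{bmatrix}S\\0\end{bmatrix}.$$
The matrix $\widehat S$ fits a fixed graph of treewidth at most $\tau_0+\ell$. Its Schur complement is $S$, so it has at most $\nu+\ell\le(\ell+1)\nu$ negative eigenvalues. Moreover, $\widehat SJY=0$ and $q(\beta)=2\langle J\dot Y,\widehat SJ\dot Y\rangle$. The proof of Proposition 3 therefore applies to $\widehat S$ and $JY$, and Theorem 1 holds with $\tau$ replaced by $(\ell+1)(\tau_0+\ell)$.

## V. Learning problems

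We now pass from landscapes to gradient flow, using two known facts.

- A bounded gradient trajectory of a definable $C^2$ function converges to a critical point [23]. The same holds for an analytic function on a compact analytic Riemannian manifold, by the theorem of Łojasiewicz.
- Let $g$ be a $C^1$ self-map of a manifold whose differential is everywhere invertible. The points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set [24].

Applied to the time-one map of a gradient flow, the second fact shows that almost no trajectory converges to a critical point whose Hessian has a negative eigenvalue.

### A. Factorization with weight decay

Let $\mathcal L(W)=(\langle M_i,W\rangle)_{i=1}^m$ for arbitrary matrices $M_i\in\mathbb R^{n_1\times n_2}$. Let $\alpha>0$, and let $f\ge0$ satisfy the tameness assumption. Consider
$$F(U,V)=f\big(\mathcal L(UV^T)-b\big)+\frac\alpha2\big(\|U\|_F^2+\|V\|_F^2\big),\tag{11}$$
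where $U$ and $V$ have $p$ columns. Let $\tau$ be the treewidth of the bipartite graph which joins a row to a column whenever some $M_i$ is nonzero in that position.

**Corollary 1.** *Suppose that $p>\min\{\tau,\rho_m\}$. For almost every $b$, each critical point of (11) either has a negative Hessian eigenvalue, or is a global minimizer for which $UV^T$ solves*
$$\min_W\ f(\mathcal L(W)-b)+\alpha\|W\|_*.$$
*For such $b$, gradient flow on $F$ converges to a global minimizer from almost every initial point.*

*Proof.* Take
$$Y=\begin{bmatrix}U\\V\end{bmatrix},\qquad C=\frac\alpha2I,\qquad A_i=\frac12\begin{bmatrix}0&M_i\\M_i^T&0\end{bmatrix},\qquad B=-I.$$
Eliminating $z$ turns (2) into (11). Critical points of $F$ correspond to critical triples, and the Hessian of $F$ is $H|_{\ker D}$. By Theorem 1, for almost every $b$, a critical point with positive semidefinite Hessian is optimal among factorizations of every width.

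The nuclear norm $\|W\|_*$ is the minimum of $\frac12(\|U\|_F^2+\|V\|_F^2)$ over all factorizations $W=UV^T$ [1]. This proves the first assertion. Since $F$ is coercive, its gradient trajectories are bounded, and the two facts above prove the second. ∎

In matrix completion, $b$ is the vector of observed entries and $\tau$ is the treewidth of the observation pattern. Corollary 1 holds with probability one whenever the noise has a density. It needs no incoherence or random sampling.

In the linearized model of LoRA [4], the matrices $M_i$ are gradients of the pretrained network, and $m$ is the number of scalar training outputs. For the squared loss, $b$ consists of the labels minus the pretrained outputs. For cross-entropy, $-b$ consists of the pretrained logits. For almost every such $b$, rank $\lceil\sqrt{2m}\,\rceil$ suffices for the unmodified objective.

Theorem 1 also applies directly to symmetric models. Taking $A_i=x_ix_i^T$ gives the quadratic networks of [3], for arbitrary inputs $x_i$. Taking $A_{ij}=(e_i-e_j)(e_i-e_j)^T$ gives the problem of embedding a graph from noisy squared distances.

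### B. The Max-Cut relaxation

Here the right-hand side is fixed, but a scaling symmetry transfers the genericity to the edge weights. Consider
$$\min_{Y\in\mathbb R^{n\times p}}\ \langle C,YY^T\rangle\quad\text{s.t.}\quad\operatorname{diag}(YY^T)=\mathbf 1.\tag{12}$$

**Corollary 2.** *Let $G$ be any graph on $n$ vertices, with treewidth $\tau$, and let $p>\min\{\tau,\rho_n\}$. For almost every $C$ in the space of symmetric matrices supported on the edges of $G$, all second-order critical points of (12) solve the Max-Cut SDP. For such $C$, Riemannian gradient flow converges to a solution from almost every initial point.*

*Proof.* Replace $\mathbf 1$ by $b\in(0,\infty)^n$, and call $(C,b)$ *bad* if $b\in\mathfrak B_p$ for the cost $C$. The bad pairs form a semialgebraic set. By Theorem 1 and Fubini's theorem, this set is null. Hence there is a vector $b$ for which almost no $C$ is bad.

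Let $E$ be the diagonal matrix with entries $\sqrt{b_i}$. The substitution $Y=E\widetilde Y$ transforms the instance $(C,b)$ into $(ECE,\mathbf 1)$. It preserves second-order criticality and replaces $S$ by the congruent matrix $ESE$. Thus one instance is bad exactly when the other is. The map $C\mapsto ECE$ is a linear automorphism of the space of edge weights, which proves the first assertion.

The feasible set of (12) is a product of spheres, and the Riemannian Hessian at a critical point is $H|_{\ker D}$. The second assertion follows from the two facts above. ∎

*Remark 5.* A prescribed instance, such as an unweighted graph, can be treated without destroying its sparsity. Draw $b$ uniformly from $[1,1+\varepsilon]^n$ and solve (12) with the cost $ECE$. By Theorem 1, with probability one all second-order critical points are optimal for this cost. Feasible matrices satisfy $|X_{ij}|\le1$, so these points are within $2\varepsilon\sum_{i,j}|C_{ij}|$ of the optimum for the original cost.

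## VI. Sharpness

Remark 1 shows that, for trees, the codimension bound (9) cannot be improved by more than one. The two thresholds in (10) cannot be improved at all.

**Proposition 4.** *For every $p\ge1$ there is an SDP with $\tau=p$ and $m=p(p+3)/2$ having the following property. For all $b$ in a nonempty open set, the SDP has a solution of rank at most $p$, and (2) has a local minimizer which is not global.*

*Proof.* Let $n=p+1$. Minimize $X_{12}$, and prescribe every other entry $X_{ij}$ with $i\le j$. The sparsity graph is complete, so $\tau=p$, and there are $n(n+1)/2-1=p(p+3)/2$ constraints.

Let the prescribed entries be close to those of the identity. The feasible values of $X_{12}$ then form a compact interval $[t_-,t_+]$ with $t_-<t_+$. The matrix $X$ is positive definite in the interior of this interval and singular at its endpoints. Hence the objective of (2) takes exactly the two values $t_-$ and $t_+$. Being continuous, it is locally constant on the feasible set. Every feasible $Y$ with value $t_+$ is therefore a local minimizer which is not global. ∎

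Finally, bounded treewidth is necessary for a guarantee at bounded rank. Given a graph $G$, consider
$$\min_{Y\in\mathbb R^{n\times p}}\ \sum_{ij}\big((YY^T)_{ij}-b_{ij}\big)^2,\tag{13}$$
where the sum runs over the diagonal and the edges of $G$. The rank obstruction below is essentially known [14], [26], and we include the short argument.

**Proposition 5.** *For every $p$ there is a number $g(p)$ such that, for every graph of treewidth at least $g(p)$, the set $\mathfrak B_p$ for (13) has nonempty interior.*

*Proof.* Put $N=p+1$. Let $T$ be the graph with vertices $[j,l]$, $1\le j\le l\le N$, in which $[j,l]$, $[j,l-1]$ and $[j+1,l]$ form a triangle whenever $j<l$. Define vectors in $\mathbb R^N$ by
$$u_{[j,j]}=e_j,\qquad u_{[j,l]}=u_{[j,l-1]}+u_{[j+1,l]}.$$

Suppose that vectors $v_{[j,l]}$ have the same norms, and the same inner products along the edges of $T$. The Gram matrix of each triangle forces them to satisfy the same recursion. For $j<l$, the number $\|v_{[j,l]}\|^2$ is then $2\langle v_{[j,j]},v_{[l,l]}\rangle$ plus a fixed combination of inner products $\langle v_{[j',j']},v_{[l',l']}\rangle$ with $|l'-j'|<l-j$. By induction on $l-j$, the $N$ vectors $v_{[j,j]}$ are orthonormal.

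The graph $T$ is a triangular grid, and is therefore planar. By [25], every graph $G$ of sufficiently large treewidth contains $T$ as a minor. That is, $G$ has disjoint connected vertex sets, one for each vertex of $T$, with an edge between two of these sets whenever the corresponding vertices are adjacent in $T$. Assign the vector $u_{[j,l]}$ to every vertex in the set for $[j,l]$, and the zero vector to all other vertices. Let $b^\circ$ list the resulting Gram entries on the diagonal and the edges.

Any $Y$ which reproduces $b^\circ$ has equal rows within each connected set, so it has rank at least $N>p$. The minimum in (13) is attained, because the diagonal terms make the objective coercive. Thus this minimum is positive at $b^\circ$, while the value of the convex problem is zero. Both values are squared distances from $b$ to fixed sets, and hence are continuous in $b$. For $b$ near $b^\circ$, a global minimizer of (13) is therefore a second-order critical point which does not solve (1). By Lemma 1, $b\in\mathfrak B_p$. ∎

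Together with Theorem 1, this gives a characterization. A family of graphs admits a single rank $p$ at which, for almost every $b$, all second-order critical points of (13) solve the convex problem if and only if the family has bounded treewidth.

## VII. Conclusions

The Burer–Monteiro factorization does not need generic cost or constraint matrices. For almost every right-hand side, it has no spurious second-order critical points once $p(p+3)/2>m$ or $p$ exceeds the treewidth. Both conditions are sharp. They follow from one inequality between the index of the Hessian and the index of the response to the right-hand side.

Our results concern exact critical points and asymptotic convergence, and they give no bound on the running time. It remains open whether a small random perturbation of $b$ alone yields polynomial-time guarantees like those of [10], [11].
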